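\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{Oscillation of Gibbs measures around the penalized least squares estimator: a proof by exact factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Dermoune, Ounaissi and Rahmania found the scaling limit, at zero temperature, of the Gibbs measures of Basis Pursuit De-noising. We give a short proof of their theorem under the same hypothesis. After one affine change of variables, the Gibbs density is proportional to a fixed Laplace--Gauss density times a weight between $0$ and $1$. The weight tends to the indicator of a cone, and the theorem follows by bounded convergence. The same formula gives convergence in total variation, convergence of moments and an exact sampler.

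\medskip
\noindent{\bf Keywords.} Penalized least squares. Gibbs measures. Laplace's method. Rejection sampling.

\section{Penalized least squares and Gibbs measures}

Fix a real $n\times p$ matrix $\A$, a vector $y\in\R^n$ and a number $t>0$. The integers $n$ and $p$ are arbitrary; in particular $p>n$ is allowed. A penalized least squares estimate (PLSE) is a minimizer of the Basis Pursuit De-noising objective \cite{CDS}
\[
F(x)=\|x\|_1+\frac{\|\A x-y\|^2}{2t},\qquad x\in\R^p,
\]
where $\|\cdot\|$ is the Euclidean norm. For a temperature $T>0$, let $X_T$ be a random vector whose law is the Gibbs measure
\begin{equation}\label{gibbs}
P_T(dx)=\frac{e^{-F(x)/T}\,dx}{\int_{\R^p}e^{-F(z)/T}\,dz}.
\end{equation}
Since $F$ is continuous and $F(x)\ge\|x\|_1$, a PLSE exists and the integral is finite.

Dermoune, Ounaissi and Rahmania \cite[Proposition 2.5]{DOR} described how $X_T$ approaches the PLSE as $T\to0$. Some coordinates oscillate on the scale $T$, with asymmetric Laplace limits. The others oscillate on the scale $\sqrt T$, and their limit is a Gaussian vector conditioned to lie in a cone. Theirs is the only proof of the full statement known to us. It obtains uniqueness of the PLSE from an inequality of Grasmair et al.\ \cite{GHS}, and uses the concentration of Gibbs measures \cite{Hwang,AH} to restrict the integrals to a small cube. It then cuts the cube according to sign patterns, rescales each piece in its own way, shows that one piece dominates, and computes the limit on that piece.

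Rescaling followed by dominated convergence is the general method of Athreya and Hwang \cite{AH}. Their theorem, as stated in \cite[Theorem 3]{Bras}, assumes an integrable majorant of the rescaled densities. It also assumes a finite limiting exponent, which excludes the cone. Limit laws of the same kind occur for constrained posteriors, where Bochkina and Green \cite{BG} assume a tail condition and Brunel \cite{Brunel} bounds the tails by convexity. For the $\ell_1$ penalty, Gaussian and Laplace factors appear in Michoel \cite[Appendix C]{Michoel} and in Tamano and Tomo \cite{TT}, in both cases under a nondegeneracy condition that removes the cone.

Our proof needs no localization, no partition by signs and no tail estimate. From \cite{DOR} we keep the two scales and the elementary expansion (\ref{expansion}), which we prove again. The additional step is to correct the $\sqrt T$-coordinates by a term of order $T$. This correction is invisible in the limit, but it makes every term of the exponent that depends on $T$ nonnegative. It is the classical completion of the square by blocks, familiar from the study of multivariate Gaussian tails \cite{HH}.

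Section 2 contains the whole proof. Section 3 writes it out in dimension one, and Section 4 reads it as a sampling algorithm.

\section{Scaling of the Gibbs measures at low temperature}

We begin with the notation. For $K\subset\{1,\dots,p\}$, we write $x_K=(x_i:i\in K)$, and $\A_K$ is the matrix formed by the columns of $\A$ indexed by $K$. A star denotes transposition, and $s^-=\max(-s,0)$. A block of variables with an empty index set is simply omitted.

Fix a PLSE $\hat x$ and put $\xi=\A^*(y-\A\hat x)/t$. The derivatives of $F$ at $\hat x$ in the two directions of the $i$th axis are $1\mp\xi_i$ if $\hat x_i=0$, and $\pm(\sgn(\hat x_i)-\xi_i)$ otherwise. They are nonnegative, which gives the usual optimality conditions
\begin{equation}\label{kkt}
|\xi_i|\le1,\qquad \xi_i\hat x_i=|\hat x_i|\qquad(1\le i\le p).
\end{equation}
As in \cite{DOR}, let $S=\{i:\hat x_i\ne0\}$, $I_0=\{i:\hat x_i=0\}$, $\partial I_0=\{i\in I_0:|\xi_i|=1\}$, and
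\[
I=I_0\setminus\partial I_0=\{i:|\xi_i|<1\},\qquad J=S\cup\partial I_0=\{j:|\xi_j|=1\}.
\]
From now on we make the hypothesis of \cite{DOR}: \emph{the Gram matrix $\A_J^*\A_J$ is invertible.} The function
\[
q(u,w)=\exp\Big(-\sum_{i\in I}(|u_i|-\xi_iu_i)-\frac{\|\A_Jw\|^2}{2t}\Big),\qquad (u,w)\in\R^I\times\R^J,
\]
is then integrable: up to a constant, it is a product of asymmetric Laplace densities and a nondegenerate Gaussian density.

Let $\B$ and $\Q$ be the coefficients and the residuals in the least squares regression of $\A_I$ on $\A_J$:
\[
\B=(\A_J^*\A_J)^{-1}\A_J^*\A_I,\qquad \Q=\A_I-\A_J\B,\qquad\text{so that}\quad \A_J^*\Q=0.
\]
One lemma prepares the main result.

\begin{lemma}\label{factor}
For $T>0$, define the affine bijection $(u,w)\mapsto x$ from $\R^I\times\R^J$ to $\R^p$ by
\begin{equation}\label{cv}
x_I=Tu,\qquad x_J=\hat x_J+\sqrt T\,w-T\B u.
\end{equation}
Then $e^{-(F(x)-F(\hat x))/T}=q(u,w)\,\rho_T(u,w)$, where
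\begin{equation}\label{rho}
\rho_T(u,w)=\exp\Big(-\frac{T\|\Q u\|^2}{2t}-2\sum_{j\in J}\Big(\frac{\xi_jx_j}{T}\Big)^-\Big)\in(0,1].
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
Expand $\|\A x-y\|^2$ around $\hat x$. Since $\sum_i\xi_i\hat x_i=\|\hat x\|_1$ by (\ref{kkt}), we get
\begin{equation}\label{expansion}
F(x)-F(\hat x)=\sum_{i=1}^p(|x_i|-\xi_ix_i)+\frac{\|\A(x-\hat x)\|^2}{2t}.
\end{equation}
For $i\in I$ the summand is $T(|u_i|-\xi_iu_i)$. For $j\in J$ it is $2(\xi_jx_j)^-$, because $\xi_j=\pm1$. Finally $\hat x_I=0$, so $\A(x-\hat x)=\sqrt T\,\A_Jw+T\Q u$. These two vectors are orthogonal, whence
\[
\|\A(x-\hat x)\|^2=T\|\A_Jw\|^2+T^2\|\Q u\|^2.
\]
Substitute in (\ref{expansion}) and divide by $T$.\qed

\medskip
The next statement is the main theorem of \cite{DOR}.

\begin{prop}\label{main}
Assume that $\A_J^*\A_J$ is invertible, and let
\[
C=\{w\in\R^J:\ \xi_jw_j>0\text{ for all }j\in\partial I_0\}.
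\]
As $T\to0$, the random vector
\[
Z_T=\Big(\frac{(X_T)_I}{T},\ \frac{(X_T)_J-\hat x_J}{\sqrt T}\Big)
\]
converges in distribution to a random vector $Z$ with density proportional to $q(u,w)1_C(w)$, that is, to
\[
\prod_{i\in I}e^{-|u_i|(1-\sgn(u_i)\xi_i)}\ \exp\Big(-\frac{\|\A_Jw\|^2}{2t}\Big)\prod_{j\in\partial I_0}1_{[\xi_jw_j>0]}.
\]
\end{prop}

\noindent{\bf Proof.}
Fix $(u,w)$. For $j\in J$, formulas (\ref{kkt}) and (\ref{cv}) give
\begin{equation}\label{sign}
\frac{\xi_jx_j}{T}=\frac{|\hat x_j|}{T}+\frac{\xi_jw_j}{\sqrt T}-\xi_j(\B u)_j.
\end{equation}
If $j\in S$, this tends to $+\infty$. If $j\in\partial I_0$, it tends to $+\infty$ when $\xi_jw_j>0$ and to $-\infty$ when $\xi_jw_j<0$. Hence, by (\ref{rho}), $\rho_T(u,w)\to1_C(w)$ for almost every $(u,w)$.

Now make the change of variables (\ref{cv}) in (\ref{gibbs}). The Jacobian is constant and cancels, and $Z_T$ becomes $(u,w-\sqrt T\,\B u)$. For every bounded continuous function $h$, Lemma \ref{factor} therefore gives
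\begin{equation}\label{ratio}
\Eb[h(Z_T)]=\frac{\int h(u,w-\sqrt T\,\B u)\,\rho_T\,q\,du\,dw}{\int\rho_T\,q\,du\,dw}
\ \longrightarrow\
\frac{\int h(u,w)\,1_C(w)\,q\,du\,dw}{\int1_C(w)\,q\,du\,dw}.
\end{equation}
The limit holds by bounded convergence for the finite measure $q\,du\,dw$, since $0<\rho_T\le1$. The last denominator is positive because $q>0$ and $C$ is open and nonempty.\qed

\medskip
The proof of the theorem is now complete. The same formulas give stronger modes of convergence, and they return as consequences two facts that are proved beforehand in \cite[Proposition 2.3 and Lemma 2.4]{DOR}.

\begin{cor}\label{more}
Under the same hypothesis:
\begin{enumerate}
\item[1)] every moment of $Z_T$ converges to the corresponding moment of $Z$;
\item[2)] the law of $Z_T$ converges to that of $Z$ in total variation;
\item[3)] the PLSE is unique, and $\Pb\big(\xi_j(X_T)_j>0\text{ for all }j\in\partial I_0\big)\to1$.
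\end{enumerate}
\end{cor}

\noindent{\bf Proof.}
1) If $h$ is a polynomial of degree $k$, then $|h(u,w-\sqrt T\,\B u)|\le c\,(1+\|u\|+\|w\|)^k$, with one constant $c$ for all $T\le1$. This bound is integrable against $q$, so (\ref{ratio}) remains valid.

2) The density of $Z_T$ at $(u,v)$ is $(q\rho_T)(u,v+\sqrt T\,\B u)/\int q\rho_T$. At this point $\xi_jx_j/T=|\hat x_j|/T+\xi_jv_j/\sqrt T$ for $j\in J$. By the discussion of (\ref{sign}) and the continuity of $q$, the density tends almost everywhere to that of $Z$. Almost everywhere convergence of probability densities to a probability density implies convergence in $L^1$ (Scheff\'e's lemma).

3) If $F(x)=F(\hat x)$, then Lemma \ref{factor} gives $q\rho_T=1$. Both factors are at most $1$, so $q(u,w)=1$. This forces $u=0$ and $w=0$, that is, $x=\hat x$. For the second assertion, apply 2) to the set $\R^I\times C$.\qed

\section{The case of one dimension}

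Take $n=p=1$, $\A=1$ and $y\ge0$. Then $\hat x=\max(y-t,0)$ and $\xi=\min(y/t,1)$. The three regimes of \cite[Section 3]{DOR} can be read from the two factors of Lemma \ref{factor}.

\medskip
1) The case $y<t$. Here $J$ is empty, $q(u)=e^{-|u|+yu/t}$ and $\rho_T(u)=e^{-Tu^2/(2t)}\to1$. So the limit of $X_T/T$ has the density $\frac12(1-y^2/t^2)\,e^{-|u|+yu/t}$.

\medskip
2) The case $y=t$. Here $J=\partial I_0=\{1\}$, $q(w)=e^{-w^2/(2t)}$ and $\rho_T(w)=e^{-2w^-/\sqrt T}\to1_{[w\ge0]}$. So $X_T/\sqrt T$ tends in distribution to $|\mathcal N(0,t)|$.

\medskip
3) The case $y>t$. Here $J=S=\{1\}$, the function $q$ is as in 2), and $\rho_T(w)=e^{-2(y-t+\sqrt Tw)^-/T}\to1$. So $(X_T-(y-t))/\sqrt T$ tends in distribution to $\mathcal N(0,t)$.

\medskip
The tuning criteria of \cite[Sections 4 and 5]{DOR} compute the bias and the mean square error of $X_T$ from these limit laws. Part 1) of Corollary \ref{more} justifies that step, in every dimension.

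\section{Choice of the proposal distribution}

Since $\rho_T\le1$, the weight can serve as an acceptance probability. Rejection envelopes built from a subgradient are known, see Nygren and Nygren \cite{NN}, and Botev et al.\ \cite{Botev} give an exact sampler for the Bayesian lasso. Lemma \ref{factor} provides a proposal suited to low temperatures, once $\hat x$ is known exactly.

\begin{prop}
Draw $(U,W)$ with density proportional to $q$, let $Y_T$ be its image under (\ref{cv}), and accept $Y_T$ with probability $\rho_T(U,W)$. For every $T>0$, the law of $Y_T$ given acceptance is $P_T$. As $T\to0$, the probability of acceptance tends to $\Pb(W\in C)>0$, which equals $1$ if $\partial I_0$ is empty.
\end{prop}

\noindent{\bf Proof.}
Given acceptance, $(U,W)$ has density proportional to $q\rho_T$. By Lemma \ref{factor}, the density of $Y_T$ is then proportional to $e^{-F/T}$. The probability of acceptance is $\int q\rho_T/\int q$, whose limit was found in the denominator of (\ref{ratio}).\qed

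\section{Conclusion}

In the coordinates (\ref{cv}), the Gibbs measure at every temperature is the same Laplace--Gauss law, conditioned on an acceptance event. As the temperature vanishes, this event reduces to the sign constraints on $\partial I_0$. This accounts for the form of the limit found in \cite{DOR}, and proves their theorem from the optimality conditions, Pythagoras' theorem and bounded convergence.

\end{document}
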